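\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\LL}{\mathbb L}
\newcommand{\PP}{\mathbb P}

\title{An $N^{3/5}$ law for the defects of least extended variance maps\\
on a hexagonal grid with weak neighbourhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far minimizing the extended variance makes a Kohonen map respect its neighbourhood relations. The data have a smooth positive density $f$ on the unit square, and the grid is hexagonal with $N$ units. The neighbourhood function is fixed, radial, non-increasing, of finite range, and drops after the six nearest neighbours; we assume it sufficiently small away from the origin. The separation imposed on the centroids is at most $1/N$. Call a unit defective if its Voronoi neighbours are not its six grid neighbours. If $\log f$ is not harmonic, we prove that the number of defective units of every minimizer has exact order $N^{3/5}$, and that the minimum exceeds an explicit Zador-type term by a relative amount of exact order $N^{-2/5}$. If $\log f$ is harmonic, there are only $O(N^{1/2}\log N)$ defective units. In both cases the centroids have limiting density proportional to $\sqrt f$, and grid distances reproduce the locally rescaled distances of most pairs of observations at scales between $N^{-1/2}$ and $N^{-1/10}$. With high probability, sufficiently accurate minimizers of the empirical criterion based on $N^4$ observations have the same properties.
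\end{abstract}

\section{Introduction}

The extended variance adds to the K-means criterion the squared distances from an observation to the centroids of the classes that surround its own on a grid. It is the usual figure of merit for a Kohonen map (cf.\ Kohonen \cite{Kohonen}, Cottrell et al.\ \cite{CFP}). Rynkiewicz \cite{Ryn1,Ryn2} proved that its empirical near-minimizers converge to its theoretical minimizers. The motivation given in \cite{Ryn1} is that these minimizers should be organized, so that close classes represent close data. The criterion does not obviously enforce this. It penalizes grid neighbours that lie far apart, but it does not directly penalize close observations that fall in distant classes, and a unit with a tiny cell pays almost nothing. We know of no published proof that the minimizers are organized in dimension two. We give one for weak neighbourhoods on a hexagonal grid, and we find the exact order of the disorder that remains.

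Throughout, the observations are i.i.d.\ in $Q=[0,1]^2$, and their law $P$ has a density $f$ which is positive and $C^\infty$ on the closed square. We put $\rho=\sqrt f/\int_Q\sqrt f$.

\begin{definition}
Let $a=(2/\sqrt3)^{1/2}$, $e_1=(a,0)$ and $e_2=(a/2,\sqrt3a/2)$. The lattice $\LL=\mathbb Ze_1+\mathbb Ze_2$ has one point per unit area, and the letter $e$ denotes any of its six vectors of length $a$. Fix a convex polygon $\Omega$ of area $1$ with $0$ in its interior. The set of \emph{units} is $I=\LL\cap t\Omega$, where $t$ is large. Its cardinality is $N=t^2+O(t)$.
\end{definition}

\begin{definition}
A \emph{neighbourhood function of range $r\ge2$} is a function $\Lambda:\LL\to[0,1]$ such that $\Lambda(0)=1$, $\Lambda(k)$ is a non-increasing function of $\|k\|$, $\Lambda(k)=0$ for $\|k\|>r$, and
\[
\lambda:=\Lambda(e_1)>\lambda':=\Lambda(e_1+e_2).
\]
We associate with it the constant
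\[
\gamma=\sum_{k\in\LL}\Lambda(k)\,(G+\|k\|^2),\qquad G=\frac5{18\sqrt3}.
\]
\end{definition}

\begin{definition}
For $\delta>0$, let $D_I^\delta$ be the set of maps $x=(x_i)\in Q^I$ whose centroids satisfy $\|x_i-x_j\|\ge\delta$ for $i\ne j$. Let $C_i$ be the closed Voronoi cell of $x_i$ in $Q$, and let $i(\omega)$ be the unit whose cell contains $\omega$, ties being broken lexicographically. The \emph{extended variance} is
\[
V(x)=\frac12\int\sum_{j\in I}\Lambda(i(\omega)-j)\,\|x_j-\omega\|^2\,dP(\omega).
\]
It is continuous on $D_I^\delta$, and we write $V_*$ for its minimum.
\end{definition}

\begin{definition}
Two units are \emph{Voronoi neighbours} if their cells share a side. A unit $i$ is \emph{defective} unless its Voronoi neighbours are exactly the six points $i+e$. We write $M(x)$ for the number of defective units.
\end{definition}

Comparing the two adjacency relations is a standard way to define organization (cf.\ Fort and Pag\`es \cite{FP}, Villmann et al.\ \cite{Vill}). The units on the border of the grid, whose number has order $\sqrt N$, are always defective. Put
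\[
u_N=\begin{cases}N^{3/5}&\text{if $\log f$ is not harmonic,}\\ N^{1/2}\log N&\text{if $\log f$ is harmonic.}\end{cases}
\]

\begin{theorem}\label{main}
For each $r\ge2$ there is $\lambda_0(r)>0$ with the following property. Let $\Lambda$ have range $r$ and satisfy $\lambda\le\lambda_0(r)$. There are $c,C>0$, depending only on $f,\Lambda,\Omega$, such that for all large $N$ and all $0<\delta\le1/N$:
\begin{enumerate}
\item[(i)] The minimum is
\[
V_*=\frac{\gamma}{2N}\Big(\int_Q\sqrt f\Big)^2(1+\epsilon_N),\qquad|\epsilon_N|\le Cu_N/N .
\]
If $\log f$ is not harmonic, then $cN^{-2/5}\le\epsilon_N\le CN^{-2/5}$.
\end{enumerate}
Moreover, let $x\in D_I^\delta$ be any map such that
\begin{equation}\label{near}
V(x)\le V_*+u_N/N^2 .
\end{equation}
\begin{enumerate}
\item[(ii)] We have $M(x)\le Cu_N$, and the defective cells have total probability at most $Cu_N/N$. If $\log f$ is not harmonic, then
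\[
cN^{3/5}\le M(x)\le CN^{3/5}.
\]
\item[(iii)] For every $1$-Lipschitz function $h$, we have $\big|\frac1N\sum_ih(x_i)-\int_Qh\rho\,\big|\le C(u_N/N)^{1/2}$.
\item[(iv)] Suppose $N^{1/2}w_N\to\infty$ and $N^{1/10}w_N\to0$. Let $\omega$ have law $P$, and let $\omega'$ be uniform among the points of $Q$ within distance $w_N$ of $\omega$. Then, uniformly in $x$,
\[
\frac{\|i(\omega)-i(\omega')\|}{\sqrt{N\rho(\omega)}\;\|\omega-\omega'\|}\longrightarrow1\quad\text{in probability.}
\]
\end{enumerate}
\end{theorem}

The hypothesis on $\Lambda$ covers six neighbours with a small weight, and truncated Gaussian neighbourhoods of small width. The $N^{3/5}$ law applies, for instance, to any Gaussian density restricted to $Q$. We do not compute $\lambda_0$, and we do not decide whether the logarithm is needed in the harmonic case. The theorem concerns minimizers of $V$, which in general differ from the equilibria of Kohonen's algorithm \cite{Ryn2}.

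The exponent has a geometric origin. A perfect map would be an isometry from the flat grid to $Q$ with the metric $N\rho\,\|d\omega\|^2$, and this metric is curved unless $\log f$ is harmonic. Flat pieces of diameter $w$ in the data space have a strain of order $w^2$, hence a relative cost $w^4$. The tears between them have a relative cost $1/(w\sqrt N)$. The two balance at $w=N^{-1/10}$. This kind of balance is familiar as a heuristic for crystals on curved surfaces (cf.\ Meng et al.\ \cite{Meng}, Grason \cite{Grason}). The main task is to prove that no other arrangement does better.

Without neighbours, the leading term in (i) is that of Zador \cite{Zador} and Fejes T\'oth \cite{FT}. Stability of the hexagonal pattern was proved by Gruber \cite{Gruber2}, and for related energies by Bourne, Peletier and Theil \cite{BPT} and by Bourne and Cristoferi \cite{BC}. These works concern unlabelled points. With neighbours, the density in (iii) was derived formally by Kohonen \cite{Kohonen99}, by a variational calculation in a continuum limit.

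We begin by showing that the excess of extended variance controls both the strain and the number of defects. We then construct a torn map, and prove a matching lower bound by comparing distances along random paths. The last section returns to the empirical estimator.

\section{Crystallization inequality}

We always take $t$ large. The constants $c$, $C$ and those in $O(\cdot)$ may depend on $f,\Lambda,\Omega$, whereas those in $O_r(\cdot)$ depend on $r$ alone. Put $\nu=N\rho$. Over a distance $O(1/t)$, this function changes by a factor $1+O(1/t)$. We work with the normalized criterion
\[
E(x)=\frac{2N^2V(x)}{(\int\sqrt f)^2}=\sum_{i,j\in I}\Lambda(i-j)W_{ij},\qquad
W_{ij}=\int_{C_i}\|\omega-x_j\|^2\nu(\omega)^2d\omega .
\]
In this section $x$ is any map with distinct centroids.

Let $H$ be a convex polygon containing $0$. If $H$ is a hexagon, let $\sigma(H)$ be the least $s$ such that its vertices, in cyclic order, lie within $s$ of those of some regular hexagon of area $1$ centred at $0$. Set $\sigma(H)=1$ if this number exceeds $1$, or if $H$ is not a hexagon. The next lemma keeps the remainder in the classical proof of the hexagon theorem (cf.\ \cite{FT}, Newman \cite{Newman}, Gruber \cite{Gruber1}).

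\begin{lemma}\label{polygon}
There are absolute constants $\kappa\in(0,10^{-3})$ and $c_0\in(0,1/10)$ such that, if $H$ has $n$ sides and area $|H|$,
\[
\int_H\|z\|^2dz-2G|H|+G+\kappa(n-6)\ge c_0\,\sigma(H)^2 .
\]
\end{lemma}

\begin{proof}
By continuity we may assume that $0$ is interior to $H$. Cut $H$ into $n$ triangles $(0,p,p')$. Let $m$ be the area of one of them, $\theta$ its angle at $0$, and $\psi(\theta)=3\sin\theta/(2+\cos\theta)$. Its second moment is
\[
\frac m6\big(\|p\|^2+\|p'\|^2+p\cdot p'\big)
=2Gm-G^2\psi(\theta)+\frac{(m-G\psi(\theta))^2}{\psi(\theta)}+\frac m6\big(\|p\|-\|p'\|\big)^2 .
\]
Since $\psi''(\theta)=6\sin\theta\,(\cos\theta-1)/(2+\cos\theta)^3<0$ on $(0,\pi)$, there is an absolute $c_1>0$ such that
\[
\psi(\theta)\le\tfrac{3\sqrt3}5+\tfrac{24}{25}\big(\theta-\tfrac\pi3\big)-c_1\big(\theta-\tfrac\pi3\big)^2\qquad(0\le\theta\le\pi).
\]
Put $\kappa=G^2(3\sqrt3/5-8\pi/25)$. The angles sum to $2\pi$ and $G\psi(\pi/3)=1/6$. Hence the left side in the lemma is at least
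\[
\Sigma=\sum_{\text{triangles}}\Big[c_1G^2\big(\theta-\tfrac\pi3\big)^2+\frac{(m-G\psi(\theta))^2}{\psi(\theta)}+\frac m6\big(\|p\|-\|p'\|\big)^2\Big].
\]
If $n\neq6$, then $\sum(\theta-\pi/3)^2\ge\pi^2(n-6)^2/(9n)\ge\pi^2/63$. If $n=6$ and $\Sigma$ is small, then $\theta-\pi/3$, $m-1/6$ and $\|p\|-\|p'\|$ are in turn bounded by absolute multiples of $\sqrt\Sigma$. As $\|p\|\|p'\|=2m/\sin\theta$, so is $\sigma(H)$. In the remaining case we use $\sigma(H)\le1$.
\end{proof}

Let $n_i$ be the number of sides of $C_i$, and put
\[
H_i=\sqrt{\nu(x_i)}\,(C_i-x_i),\qquad\sigma_i=\sigma(H_i),\qquad\mu_i=\int_{C_i}\nu,\qquad q_i=W_{ii},
\]
\[
d_i=q_i-2G\mu_i+G+\kappa(n_i-6)+A_1/t,\qquad S=S(x)=\sum_id_i .
\]
If the constant $A_1=A_1(f)$ is large enough, then
\begin{equation}\label{cell}
d_i\ge c_0\sigma_i^2,\qquad\mu_i\le d_i+3,\qquad q_i\le2d_i+1 .
\end{equation}
Indeed, let $z$ be a point of $H_i$ farthest from $0$. The set $\frac34z+\frac14H_i\subset H_i$ carries $1/16$ of the area and lies at distance at least $\|z\|/2$ from $0$. So $q_i\ge c\|z\|^2\mu_i$. If $\|z\|$ exceeds a constant depending on $f$, this gives $d_i\ge G-3\kappa\ge c_0$. Otherwise $q_i$ and $\mu_i$ are the second moment and the area of $H_i$ up to $O(1/t)$, and Lemma \ref{polygon} applies. The other two bounds follow from $q_i-2G\mu_i\le d_i$ and
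\[
(1+2G)\mu_i-q_i\le\int_Q\big(1+2G-\nu\|\omega-x_i\|^2\big)_+\nu\,d\omega\le\frac\pi2(1+2G)^2+O(1/t)<3 .
\]
We have $\sum\mu_i=N$. Euler's formula gives $\sum n_i\le6N$ for a partition of a square into $N$ convex polygons \cite{FT}. Thus
\begin{equation}\label{quant}
\sum_iq_i\ge GN+S-O(t).
\end{equation}

\begin{proposition}\label{coercive}
There is $\lambda_0(r)>0$ such that, if $\lambda\le\lambda_0(r)$, every map with distinct centroids satisfies
\[
E(x)\ge\gamma N+c\,\big(S(x)+M(x)\big)-Ct .
\]
\end{proposition}

\begin{proof}
\emph{Good units.} Fix a small $\eta=\eta(r)$. Call $i$ \emph{regular} if $\sigma_i\le\eta$ and $C_i$ does not meet $\partial Q$. Call $i$ \emph{good} if all units within $20r$ steps of $i$ in the Voronoi graph are regular, and if $i+k\in I$ whenever $k\in\LL$ and $\|k\|\le r$. The other units are \emph{bad}. For good $i$, let $s_i$ be $A_2/t$ plus the largest $\sigma_j$ within those $20r$ steps, where $A_2=A_2(f)$ is large.

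By \eqref{cell} and a comparison of areas along $\partial Q$, at most $S/(c_0\eta^2)+O(t)$ units are irregular. The centroids of the Voronoi neighbours of a regular unit are the mirror images of its own centroid in its six sides. Comparing areas again, the number of regular Voronoi neighbours of any unit is bounded by an absolute constant. Apart from $O(t)$ units near the border of the grid, each bad unit is joined to an irregular one by a path of at most $20r$ steps whose other vertices are regular. Write $U\simeq U'$ when $|U-U'|\le O_r(S)+O(t)$. We obtain
\begin{equation}\label{bad}
\#\{\text{bad units}\}\simeq0,\qquad\sum_{i\text{ good}}s_i^2\simeq0,\qquad\sum_{i\text{ good}}(\mu_i-1)\simeq0 .
\end{equation}
The last relation uses $\sum_i(\mu_i-1)=0$ and $|\mu_i-1|\le d_i+2$.

\emph{Charts.} Let $i$ be good, and rescale about $x_i$ by $\sqrt{\nu(x_i)}$. Two adjacent regular cells share a whole side, so the regular hexagons that approximate them are mirror images up to $O_r(s_i)$. Start from $C_i$ and cross one side at a time. For some orthogonal matrix $\mathcal R$, we find for each $k\in\LL$ with $\|k\|\le10r$ a regular unit $\varphi(k)$ such that
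\begin{equation}\label{chart}
z_k:=\sqrt{\nu(x_i)}\,(x_{\varphi(k)}-x_i)=\mathcal Rk+O_r(s_i),\qquad\varphi(0)=i .
\end{equation}
Its rescaled cell is within $O_r(s_i)$ of the Voronoi cell of $\mathcal Rk$ in $\mathcal R\LL$. For small $\eta$, the unit $\varphi(k)$ is unique because cells do not overlap, and these cells fit together as in the honeycomb. No other centroid lies within rescaled distance $10r-1$ of $x_i$. Indeed, the covering radius of $\LL$ is $a/\sqrt3$, while a regular centroid is at distance at least $a-O_r(\eta)$ from all others.

The twelve compositions of $\varphi$ with the linear isometries of $\LL$ are the \emph{charts} of $i$. A chart is determined by its values on any one lattice triangle.

\emph{Rearrangement.} We have $W_{i\varphi(k)}=G+\|k\|^2+O_r(s_i)$, and $W_{ij}>G+r^2+1$ for $j$ outside the image of $\varphi$. Distinct values of $\|k\|^2$ differ by more than $1$. So, for each $s\le r$, the units $\varphi(k)$ with $0<\|k\|\le s$ give the smallest values of $W_{ij}$, $j\neq i$. On $\LL\setminus\{0\}$, the function $\Lambda$ is a nonnegative combination of indicators of such sets, and the first set has coefficient $\lambda-\lambda'$. If $i$ is defective, the six units $i+e$ are not the six units $\varphi(e)$, and the sum of their $W_{ij}$ is larger by at least $1$. Hence
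\begin{equation}\label{rearr}
\sum_{j\neq i}\Lambda(i-j)W_{ij}\ge\sum_{k\neq0}\Lambda(k)W_{i\varphi(k)}+(\lambda-\lambda')\mathbf 1_{\{i\text{ defective}\}} .
\end{equation}
Next, expand
\[
W_{i\varphi(k)}=q_i+\mu_i\|z_k\|^2-2z_k\cdot\int_{H_i}z\,dz+O(1/t).
\]
The quantities $\int_{H_i}z\,dz$, $z_k+z_{-k}$, $\mu_i-1$ and $\|z_k\|^2-\|k\|^2$ are all $O_r(s_i)$. Also $q_i\ge G+2G(\mu_i-1)-O(1/t)$, since $d_i\ge0$. Pairing $k$ with $-k$ gives
\begin{equation}\label{expand}
\sum_{k\neq0}\Lambda(k)W_{i\varphi(k)}\ge\sum_{k\neq0}\Lambda(k)\Big[G+\|z_k\|^2+(2G+\|k\|^2)(\mu_i-1)-O_r(s_i^2)\Big]-O(1/t).
\end{equation}

\emph{Cancellation of the first order.} Let $T(k)=\frac1{12}\sum_\varphi\|z_k\|^2$, the sum running over all charts of all good units. We claim that
\begin{equation}\label{T}
T(k)\simeq N\|k\|^2\qquad(\|k\|\le r).
\end{equation}
First take $k=e$. Let $h_1,\dots,h_6$ be the distances from $0$ to the sides of $H_i$. Up to $O_r(\sigma_i^2)$, we have
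\[
|H_i|=1+\frac a{\sqrt3}\sum_m\Big(h_m-\frac a2\Big),\qquad
\frac16\sum_m(2h_m)^2=a^2+\frac{2a}3\sum_m\Big(h_m-\frac a2\Big)=a^2|H_i| .
\]
Summing over good units and using \eqref{bad} gives $T(e)\simeq a^2N$.

Now let $\|k\|,\|l\|\le5r$. If $\varphi(l)$ is good, then $\varphi(l+\cdot)$ agrees, on their common domain, with exactly one chart of $\varphi(l)$. This correspondence between charts is injective, and each bad unit equals $\varphi(l)$ for only $O_r(1)$ charts. Therefore
\[
\tfrac1{12}\sum_\varphi\|z_{l+k}-z_l\|^2\simeq T(k).
\]
Apply this to the identity
\[
\|z_{k+e}\|^2+\|z_k-z_e\|^2=\|z_k\|^2+\|z_{k+e}-z_e\|^2+\|z_e\|^2+\|z_{k+e}-z_k\|^2-\|z_{k+e}-z_k-z_e\|^2,
\]
whose last term is $O_r(s_i^2)$. We get $T(k+e)+T(k-e)\simeq2T(k)+2T(e)$ for $\|k\|\le3r$. So, in the sense of $\simeq$, the function $T(k)-N\|k\|^2$ has zero second differences, and it vanishes at $0,e_1,e_2,e_2-e_1$. It therefore vanishes along the rows $\mathbb Ze_1$ and $e_2+\mathbb Ze_1$, and then along the columns, as far as needed for \eqref{T}.

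\emph{Conclusion.} Sum \eqref{rearr} and \eqref{expand} over the good units, and drop the terms $W_{ij}$ with $i$ bad and $j\ne i$. By \eqref{quant}, \eqref{bad} and \eqref{T},
\[
E(x)\ge\gamma N+S-\lambda\,O_r(S)+(\lambda-\lambda')\,\#\{\text{good defective units}\}-O(t).
\]
Choose $\lambda_0$ so that $\lambda\,O_r(S)\le S/2$. The bad defective units are counted by \eqref{bad}.
\end{proof}

\section{Construction of a torn map}

Our next aim is the following bound.

\begin{proposition}\label{upper}
If $0<\delta\le1/N$, some $x\in D_I^\delta$ satisfies $E(x)\le\gamma N+Cu_N$.
\end{proposition}

Extend $\rho$ to a smooth positive function on the plane, constant outside a compact set, and let $g$ be the metric $\rho\,\|d\omega\|^2$. The square $Q$ has $g$-area $1$. Put $(\tau,\ell)=(t^{-1}\log t,\log t)$ if $\log f$ is harmonic, and $(\tau,\ell)=(t^{-2/5},t^{1/5})$ otherwise. In both cases
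\[
\ell/t\le\tau,\qquad\tau^2t^2+\ell t=O(u_N).
\]
We first cut $\Omega$ into pieces that can be laid almost isometrically on $(Q,g)$.

\begin{lemma}\label{cut}
There is a tiling of $\Omega$ by convex polygons $\Pi_\alpha$ of total perimeter $O(\ell)$, with maps $\Phi_\alpha:\Pi_\alpha\to Q$ such that:
\begin{enumerate}
\item[(a)] the $\Phi_\alpha$ are uniformly bi-Lipschitz and uniformly bounded in $C^2$;
\item[(b)] $\sqrt{\rho\circ\Phi_\alpha}\,D\Phi_\alpha$ is everywhere within $O(\tau)$ of an orthogonal matrix;
\item[(c)] their images have disjoint interiors and cover $Q$ except for an area $O(1/t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Flattening.} Identify the plane with $\mathbb C$. Suppose first that $\log f$ is not harmonic, and let $w=t^{-1/5}$ and $\vartheta=\partial_z\log\rho$. Tile the plane by equilateral triangles of side $w$. On a triangle $\Delta$ with vertices $p_0,p_1,p_2$, define in barycentric coordinates
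\[
\Psi\Big(\sum_k\xi_kp_k\Big)=\sum_k\xi_kp_k+\frac12\sum_{k<l}\xi_k\xi_l\,\vartheta\Big(\frac{p_k+p_l}2\Big)(p_k-p_l)^2 .
\]
The definitions agree on common sides and $D\Psi=\mathrm{Id}+O(w)$. So $\Psi$ is a bi-Lipschitz homeomorphism of the plane.

For $z=\sum\xi_kp_k$ we have $\sum_{k<l}\xi_k\xi_l(p_k-p_l)^2=\sum_k\xi_kp_k^2-z^2$. Hence $D^2\Psi(u,v)=-\vartheta(p_0)uv+O(w)$ on $\Delta$, for unit vectors $u,v$. The derivative of $\log\big(\rho(\Psi)\|D\Psi\,v\|^2\big)$ in the direction $u$ is then
\[
2\,\mathrm{Re}\big(\vartheta(p_0)u\big)-2\,\mathrm{Re}\big(\vartheta(p_0)u\big)+O(w)=O(w).
\]
Thus, on $\Delta$, the metric $\Psi^*g$ is within $O(w^2)=O(\tau)$ of a constant metric $\|B_\Delta\,dz\|^2$, with $B_\Delta$ and $B_\Delta^{-1}$ bounded. The maps $\Psi\circ B_\Delta^{-1}$, on the domains $B_\Delta(\Delta\cap\Psi^{-1}Q)$, satisfy (a) and (b), and their images tile $Q$.

Among these domains, $O(w^{-2})$ are whole triangles, of total perimeter $O(1/w)$. There are $O(1/w)$ other nonempty ones. The boundary of each of these can be covered by $O(w/s)$ discs of radius $s$, for any $s\le w$. Replace each of them by the maximal dyadic squares of side at least $1/t$ that it contains. A maximal square of side $s$ lies within $O(s)$ of the boundary, so there are $O(1/s)$ such squares in all. The total perimeter of all the squares is therefore $O(\log t)$, and the area discarded is $O(1/t)$.

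If $\log f$ is harmonic, then $\rho=|J'|^2$ on $Q$, with $J$ holomorphic inside $Q$ and smooth up to the boundary. Cut $Q$ into a fixed number of squares on which $J$ is bi-Lipschitz. Their images are domains on which $J^{-1}$ satisfies (a), and (b) with no error. Replace them by dyadic squares in the same way.

\emph{Reassembling.} We now have triangles and squares of total perimeter $O(\ell)$, with maps satisfying (a), (b) and (c). Their total area is $1+O(\tau)$, so a common dilation makes it $1$ and preserves these properties.

We use the elementary dissections from the Wallace--Bolyai--Gerwien theorem. Each triangle has size of order $w$ and angles bounded below, so it can be cut into a bounded number of convex pieces forming a rectangle of height $w$. We are left with rectangles of $O(\log t)$ different heights. For each height, lay the rectangles end to end and cut the band into lengths $1$. These cuts have total length $O(\ell)$.

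At most one shorter rectangle remains for each height. Halve its height and double its length repeatedly, until the length lies in $(1/2,1]$. Then bring the length to $1$ by the usual three-piece dissection. The cuts have total length $O(1)$ for each height. Stacking all the rectangles gives a unit square. A fixed dissection of that square into $\Omega$ adds $O(1)$ to the perimeter.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
Dilate the tiling by $t-A_3\ell$, where the constant $A_3$ is chosen below, and keep the notation $\Pi_\alpha,\Phi_\alpha$. The total perimeter is now $O(\ell t)$ and $D^2\Phi_\alpha=O(t^{-2})$. The matrix $\sqrt{\nu\circ\Phi_\alpha}\,D\Phi_\alpha$ is within $O(\tau)$ of an orthogonal matrix.

Grid neighbours on opposite sides of a cut may be sent far apart. To make this cheap, we enclose the units near the cuts in small cages, where their cells have almost no mass.

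\emph{Ordinary units.} The \emph{depth} of a point of $\Pi_\alpha$ is its distance to $\partial\Pi_\alpha$. Fix a large constant $b$, and then a constant $b'$ much larger than $b$ and $r$. A unit $i\in\Pi_\alpha$ is \emph{ordinary} if its depth exceeds $b'$, and we then put $x_i=\Phi_\alpha(i)$. It is \emph{deep} if its depth exceeds $2b'$. In a convex polygon, the points of depth at most $s$ have area at most $s$ times the perimeter. So all but $O(\ell t)$ units of $I$ are deep.

Let $Y$ be a maximal subset of $[1/t,1-1/t]^2$ whose points are at distance at least $b/t$ from each other and from the ordinary centroids. The image of any point of depth greater than $b'+1$ lies within $b/(2t)$ of an ordinary centroid. These images cover $Q$ except for an area $O(\ell/t)$. The discs of radius $1/t$ about the points of $Y$ are disjoint and avoid them. Hence $|Y|=O(\ell t)$, with a constant independent of $A_3$.

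Suppose that $j$ is not ordinary but lies within $r$ of an ordinary unit of $\Pi_\alpha$. Then some $z\in\Pi_\alpha$ of depth $b'/2$ lies within $b'$ of $j$. The point $\Phi_\alpha(z)$ is farther than $b/t$ from $\partial Q$ and from every ordinary centroid. By maximality, $Y$ has a point within $O(1/t)$ of $\Phi_\alpha(j)$. Assign $j$ to such a point.

\emph{Cages.} For $A_3$ large, the ring $t\Omega\setminus(t-A_3\ell)\Omega$ contains $|Y|$ disjoint discs of radius $r+2$. Assign the units of one disc to each $y\in Y$. Among them choose three \emph{guards} within distance $2$ of the centre of the disc. Assign the remaining non-ordinary units to points of $Y$ arbitrarily. The non-ordinary units other than guards are \emph{prisoners}. If $k_y$ prisoners are assigned to $y$, then $\sum k_y=O(\ell t)$.

Place the guards of $y$ at the vertices of an equilateral triangle with centre $y$ and circumradius $R_y=C\delta\sqrt{k_y}=o(1/t)$. Place its prisoners, $\delta$-separated, within $R_y/10$ of $y$. This defines a map $x\in D_I^\delta$. A point farther than $2R_y$ from $y$ is closer to one of the guards of $y$ than to any of its prisoners. The cells of all prisoners thus have total area $O(\delta^2\ell t)$. They contribute $O(N^2\delta^2\ell t)=O(\ell t)$ to $E$.

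\emph{The other cells.} Every cell has diameter $O(1/t)$. If $i$ is a guard or an ordinary unit, all $x_j$ with $\|j-i\|\le r$ are within $O(1/t)$ of $x_i$. So the guards and the ordinary units that are not deep contribute $O(\ell t)$ in all.

Finally let $i\in\Pi_\alpha$ be deep, and put $B=\sqrt{\nu(x_i)}\,D\Phi_\alpha(i)$. Since $b'$ is large, $C_i$ is the hexagon determined by the six centroids $x_{i+e}$. Up to $O(1/t)$, we have $\mu_i=|\det B|$, and the contribution of $C_i$ is
\[
F(B)=\sum_k\Lambda(k)\int_{\mathrm{Vor}(B\LL)}\|z-Bk\|^2dz,
\]
where $\mathrm{Vor}$ denotes the Voronoi cell of $0$. The function $F$ is smooth near the orthogonal group and homogeneous of degree $4$, with $F(\mathrm{Id})=\gamma$. It is invariant under orthogonal matrices on the left and under the linear isometries of $\LL$ on the right. Its differential at $\mathrm{Id}$ is therefore a multiple of the trace, equal to $2\gamma\,\mathrm{tr}$ by homogeneity. Hence $F(B)=\gamma(2|\det B|-1)+O(\tau^2)$. As $\sum\mu_i=N$, the deep units contribute at most
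\[
\gamma\big(2N-\#\{\text{deep units}\}\big)+O(\tau^2t^2+t)=\gamma N+O(u_N).\qedhere
\]
\end{proof}

\section{Comparison of distances}

Let $d_g$ be the geodesic distance of $g$. We want to show that a map with small strain and few defects reproduces $d_g$ for most close pairs of points. Put
\[
Z(\omega,\omega')=\Big|\,\|i(\omega)-i(\omega')\|-\sqrt N\,d_g(\omega,\omega')\Big| .
\]

\begin{lemma}\label{dist}
Fix $A\ge1$, and let $x$ have distinct centroids and satisfy $S(x)+M(x)\le At^{6/5}$. Let $w$ be small enough. Let $(\omega,\omega')$ be a random pair in $Q^2$ with $\|\omega-\omega'\|\le Aw$ and with joint density at most $Aw^{-2}$. If $1\le R\le\min(tw,t^{1/10})$ and $0<y\le tw$, then
\[
\PP(Z>y)\le C\Big[w+t^{-4/5}+\frac wt\Big(\frac{t^{6/5}}{R^3}+R\,M(x)\Big)+\frac{1+wt^{3/5}}y\Big],
\]
where $C$ may also depend on $A$.
\end{lemma}

\begin{proof}
\emph{Holes.} For $R\ge1$, let $\mathcal H_R$ be the set of points of $Q$ farther than $A_4R/t$ from all centroids. We choose the constant $A_4$ so that points farther than $A_4/(2t)$ from all centroids lie in cells with $\sigma_j=1$. By \eqref{cell}, these cells have $\sum q_j\le CS$. Take a maximal $(A_4R/t)$-separated subset of $\mathcal H_R$. The discs of half that radius about its points are disjoint, and each contributes at least $cR^4$ to this sum. So
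\begin{equation}\label{holes}
\mathcal H_R\text{ is covered by at most }Ct^{6/5}R^{-4}\text{ discs of radius }A_4R/t .
\end{equation}
In particular $\mathcal H_R$ is empty when $R$ is a large multiple of $t^{3/10}$. Every cell therefore has diameter $O(t^{-7/10})$.

\emph{Sound units.} Call $j$ \emph{sound} if it is good and neither it nor any of its Voronoi neighbours is defective. By \eqref{bad}, at most $Ct^{6/5}$ units are unsound. By \eqref{cell}, their cells have total area $O(t^{-4/5})$. Put $\varepsilon_j=s_j$ for sound units and $\varepsilon_j=t^{3/10}$ for the others. For $R$ as in the statement, \eqref{bad} and the Cauchy--Schwarz inequality give
\begin{equation}\label{sumeps}
\sum_{j\text{ sound}}\varepsilon_j+R\sum_{j\text{ unsound}}\varepsilon_j\le Ct^{8/5}.
\end{equation}

Let $X$ be the piecewise affine interpolation of $j\mapsto x_j$ on the lattice triangles with vertices in $I$. If $j$ is sound, consecutive grid neighbours of $j$ are Voronoi neighbours of each other. So $j$ has a chart with $\varphi(e)=j+e$ for all $e$. By \eqref{chart}, on the hexagon formed by the six triangles around $j$, the map $X$ is $(1+Cs_j)$-bi-Lipschitz into the metric $Ng$, and its image contains $C_j$.

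Let $\Xi$ be the inverse of this restriction on $C_j$; it satisfies $\|\Xi-j\|\le1$. The common side of two sound cells $C_j,C_{j'}$ lies in the image of the two lattice triangles that contain $j$ and $j'$. The two definitions of $\Xi$ thus agree on that side.

\emph{From the data to the grid.} Write $i=i(\omega)$ and $i'=i(\omega')$. Let $\Gamma:[0,1]\to\mathbb R^2$ be the minimizing geodesic from $\omega$ to $\omega'$. For fixed $s$ and fixed $\omega'-\omega$, the map $\omega\mapsto\Gamma(s)$ is $C^1$-close to the identity. Hence $\Gamma(s)$ has a density bounded by $C$. Using $O(w/u)$ equally spaced values of $s$, we deduce that for $u=O(w)$,
\begin{equation}\label{hit}
\PP(\Gamma\text{ meets a given disc of radius }u)\le Cuw .
\end{equation}

Let $\mathcal A$ be the event that $i$ and $i'$ are sound, that $\Gamma$ stays in the interior of $Q$, and that $\Gamma$ avoids $\mathcal H_R$, the vertices of the cells and the defective cells. A geodesic that avoids $\mathcal H_R$ can meet $C_j$ only within $A_4R/t$ of $x_j$. So \eqref{holes} and \eqref{hit} give
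\begin{equation}\label{event}
\PP(\mathcal A^c)\le C\Big[w+t^{-4/5}+\frac wt\Big(\frac{t^{6/5}}{R^3}+R\,M(x)\Big)\Big].
\end{equation}

On $\mathcal A$, follow $\Gamma$ and record a position in the plane of the grid. In sound cells the position is $\Xi\circ\Gamma$. The part of $\Gamma$ in a sound cell $C_j$ has length $O(1)$ for $Ng$, and $\Xi$ increases this length by at most $Cs_j$. On touching an unsound cell $C_j$, move the position to $j$ and jump to the last point of $\Gamma$ in $C_j$. The cells just before and after the jump are Voronoi neighbours of $j$, hence grid neighbours of $j$. So the position changes by $O(1)$, and this happens at most once for each $j$. Therefore
\begin{equation}\label{back}
\|i-i'\|\le\sqrt N\,d_g(\omega,\omega')+2+C\sum_{j:\;\Gamma\text{ meets }C_j}\varepsilon_j .
\end{equation}
By \eqref{hit} and \eqref{sumeps}, the expectation of the last sum on $\mathcal A$ is at most $Cwt^{3/5}$. Let $\mathcal A'$ be the part of $\mathcal A$ where $\|i-i'\|\le\sqrt N\,d_g(\omega,\omega')+y$. Markov's inequality gives
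\[
\PP(\mathcal A\setminus\mathcal A')\le C(1+wt^{3/5})/y .
\]

\emph{From the grid to the data.} On $\mathcal A'$ we have $\|i-i'\|\le Ctw$. Sound cells have area $O(t^{-2})$, so any given pair of sound units has probability at most $Cw^{-2}t^{-4}$. Among the pairs of lattice points at distance at most $Ctw$, only $O((tw)^3)$ span a segment that passes within distance $2$ of a given point $j$. Hence
\begin{equation}\label{seg}
\PP\big(\mathcal A'\text{ and }\mathrm{dist}(j,[i,i'])\le2\big)\le Cw/t .
\end{equation}
After removing from $\mathcal A'$ an event of probability at most $CM(x)w/t$, no defective unit is within $2$ of the segment $[i,i']$. Then, by induction along the segment, each lattice triangle that it meets has for vertices three mutual Voronoi neighbours.

Measured in $Ng$, the Lipschitz constant of $X$ on such a triangle is at most $1+Cs_j$ if some vertex $j$ is sound. Otherwise it is at most $Ct^{3/10}$, by the bound on the diameters of the cells. The path $X([i,i'])$ joins $x_i$ to $x_{i'}$, so
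\[
\sqrt N\,d_g(\omega,\omega')\le\|i-i'\|+C+C\sum_{j:\;\mathrm{dist}(j,[i,i'])\le2}\varepsilon_j .
\]
By \eqref{seg} and \eqref{sumeps}, the expectation of this sum on $\mathcal A'$ is at most $Cwt^{3/5}$. A second use of Markov's inequality, together with \eqref{event}, completes the proof.
\end{proof}

\section{Number of defects}

We now prove Theorem \ref{main}. Let $x$ satisfy \eqref{near}. Propositions \ref{coercive} and \ref{upper} give
\begin{equation}\label{budget}
-Ct\le E(x)-\gamma N\le Cu_N,\qquad S(x)+M(x)\le Cu_N\le Ct^{6/5}.
\end{equation}
This proves $|\epsilon_N|\le Cu_N/N$ and $M(x)\le Cu_N$. By \eqref{cell}, the defective cells have probability at most $C(S+3M)/N\le Cu_N/N$.

\medskip\noindent\emph{Lower bounds.} Suppose that $\log f$ is not harmonic. On $Q$, the curvature of $g$ is $K=-\Delta\log f/(4\rho)$. So there is a closed disc $\mathcal D$ in the interior of $Q$ on which $K$ does not vanish. Following Wald's idea \cite{Wald}, we detect curvature through the six distances between four points.

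Choose independently $p_0$ uniform in $\mathcal D$, and $v_1,v_2,v_3$ uniform in the discs of radius $1/10$ about the three cube roots of unity. For small $w$, put $p_k=\exp_{p_0}(wv_k)$. Each of the six pairs $(p_k,p_l)$ satisfies the hypotheses of Lemma \ref{dist}, with a constant $A$ independent of $w$. Indeed, $p_0$ has a bounded density and, given $p_0$, the other points are independent, lie within $Cw$ of $p_0$, and have densities at most $Cw^{-2}$.

We use the theorem of Legendre and Gauss \cite{Gauss}. Consider a geodesic triangle with sides of order $w$ and angles bounded away from $0$ and $\pi$. Each of its angles exceeds the corresponding angle of the plane triangle with the same side lengths by $\frac13K\cdot\text{area}+O(w^3)$, where $K$ is evaluated at any vertex.

The three geodesic angles $p_kp_0p_l$ lie between $105^\circ$ and $135^\circ$, and their sum is $2\pi$. Hence the sum of the three corresponding plane angles differs from $2\pi$ by at least $cw^2$. On the other hand, if three rays in the plane make pairwise obtuse angles, these angles sum to exactly $2\pi$. For triangles of these shapes, the angles are Lipschitz functions of the side lengths divided by $w$. Apply this to the four plane points $i(p_k)/\sqrt N$. It follows that there is $c_*>0$ such that, for small $w$ and every outcome,
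\[
\max_{0\le k<l\le3}Z(p_k,p_l)>c_*tw^3 .
\]

Let $L\ge1$ be a constant. Apply Lemma \ref{dist} to the six pairs, with $w=Lt^{-1/5}$, $R=L$ and $y=c_*tw^3=c_*L^3t^{2/5}$. We find
\[
1\le C\Big[\frac1{L^2}+L^2\,\frac{M(x)}{t^{6/5}}\Big]+o(1)\qquad(t\to\infty),
\]
where $C$ does not depend on $L$. Fixing $L$ large gives $M(x)\ge ct^{6/5}$, which completes (ii). Proposition \ref{coercive}, applied to a minimizer, then gives $E(x)-\gamma N\ge ct^{6/5}-Ct$. This completes (i).

\medskip\noindent\emph{Density of the centroids.} Subtracting a constant, we may assume $|h|\le\sqrt2$. We have $|\mu_i-1|\le C(\sigma_i+d_i+1/t)$, by the definition of $\sigma_i$ when $\sigma_i<1$, and by \eqref{cell} otherwise. The Cauchy--Schwarz inequality and \eqref{cell} yield
\[
\Big|\sum_ih(x_i)-\int_Qh\nu\Big|\le\sqrt2\sum_i|\mu_i-1|+\Big(\sum_iq_i\Big)^{1/2}\le C\big(\sqrt{NS}+S+t\big).
\]
With \eqref{budget}, this proves (iii).

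\medskip\noindent\emph{Distances.} Fix $\epsilon\in(0,1)$, and apply Lemma \ref{dist} to the pair in (iv), with $w=w_N$, $R=1$ and $y=\epsilon tw$. We get
\[
\PP(Z>\epsilon tw)\le C\Big[t^{-4/5}+wt^{1/5}+\frac1{\epsilon tw}+\frac{t^{-2/5}}\epsilon\Big]\longrightarrow0 .
\]
Moreover $d_g(\omega,\omega')=\sqrt{\rho(\omega)}\,\|\omega-\omega'\|(1+O(w))$, and $\PP(\|\omega-\omega'\|\le\sqrt\epsilon\,w)\le C\epsilon$. Letting $\epsilon\to0$ proves (iv), and with it the theorem. \qed

\section{Consistency}

It remains to transfer these properties to the estimator of \cite{Ryn1}. Let $V_n$ be the extended variance with $P$ replaced by the empirical measure of $n$ observations. The set of quasi-estimators is
\[
\bar\chi_n^\beta=\Big\{x\in D_I^\delta:\ V_n(x)<\inf_{D_I^\delta}V_n+\frac1{\beta(n)}\Big\}.
\]

\begin{corollary}
Under the assumptions of Theorem \ref{main}, let $N$ be large, $n\ge N^4$ and $\beta(n)\ge N^{3/2}$. With probability at least $1-\exp(-N)$, every $x\in\bar\chi_n^\beta$ satisfies \eqref{near}, and hence conclusions (ii), (iii) and (iv).
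\end{corollary}

\begin{proof}
The functions $\omega\mapsto\sum_j\Lambda(i(\omega)-j)\|x_j-\omega\|^2$ are bounded by $2\sum_k\Lambda(k)$. Their subgraphs are defined by a Boolean formula in $O(N^2)$ polynomial inequalities of degree $2$, with $2N$ real parameters.

A class defined by $s$ polynomial inequalities of bounded degree in $m$ parameters has Vapnik--Chervonenkis dimension $O(m\log s)$ (Goldberg and Jerrum \cite{GJ}). For a bounded class whose subgraphs have dimension $v$, the expected uniform deviation of the empirical mean is $O(\sqrt{v/n})$ \cite[Theorems 2.6.7 and 2.14.1]{VW}. By the bounded differences inequality, with probability at least $1-\exp(-N)$,
\[
\sup_{x\in D_I^\delta}|V_n(x)-V(x)|\le C\sqrt{\frac{N\log N}n}\le\frac{u_N}{4N^2}.
\]
On this event every $x\in\bar\chi_n^\beta$ satisfies $V(x)\le V_*+u_N/(2N^2)+1/\beta(n)\le V_*+u_N/N^2$.
\end{proof}

\end{document}
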